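# Strongly Convex Sums of Smooth Functions over General Uplink Channels: A Two-Way Reduction to Mean Estimation in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server minimizes a convex regularizer plus a strongly convex average of $M$ smooth, possibly nonconvex functions, with condition number $\kappa$. The nodes compute gradients at points chosen by the server and report through a memoryless uplink, which may be nonlinear, biased, noisy and dependent across nodes. The downlink is free. Let $t(\alpha)$ be the number of rounds this uplink needs to estimate the mean of $M$ vectors of the unit ball to accuracy $\alpha$. We prove that the optimal number of rounds to reach accuracy $\epsilon$ is

$$\sqrt\kappa\,\ln(1/\epsilon)\sup_{\alpha\gtrsim1/\kappa}\sqrt\alpha\,t(\alpha),$$

up to a factor $\kappa^{o(1)}$ and the additive cost of $O(\ln(1/\epsilon))$ high-accuracy mean estimates. The result holds as the dimension $d$ tends to infinity, with $o(d)$ gradient queries, when both tasks may use $o(d)$ exact scalar measurements. Linear measurements suffice if the channel splits into blocks; quadratic ones cover every channel. The lower bound uses no span assumption. We apply it to sampling, quantization, top-$k$ sparsification and over-the-air aggregation.

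## 1. Introduction

A server and $M$ nodes seek the solution $x^\star$ of

$$\min_{x\in\mathbb R^d}\ R(x)+F(x),\qquad F:=\frac1M\sum_{m=1}^MF_m.\tag{1}$$

The function $R$ is proper, closed, convex and known to the server. Node $m$ has access to $\nabla F_m$, which is $L$-Lipschitz. The average $F$ is $\mu$-strongly convex, and $\kappa:=L/\mu$. **The individual $F_m$ need not be convex.**

We rescale so that $\|x^\star\|\le1$ and $\|\nabla F_m(0)\|\le L$. An algorithm has *accuracy* $\epsilon$ if its output satisfies $\mathbb E\|\hat x-x^\star\|^2\le\epsilon^2$ on every such instance. Throughout, $\kappa\ge256$, $\epsilon\le10^{-5}$, and $c,C>0$ are absolute constants.

### 1.1 Stochastic operators and their gains

The MURANA framework of Condat and Richtárik (2022) models sampling, compression and partial participation by unbiased operators $\mathcal C_m$, possibly dependent across nodes. It summarizes them by a marginal gain $\omega_{\mathcal C}$ and an average gain $\omega_{\rm av}\le\omega_{\mathcal C}$:

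$$\mathbb E\|\mathcal C_m(v)-v\|^2\le\omega_{\mathcal C}\|v\|^2,\qquad \mathbb E\Big\|\frac1M\sum_m\big(\mathcal C_m(v_m)-v_m\big)\Big\|^2\le\frac{\omega_{\rm av}}M\sum_m\|v_m\|^2.\tag{2}$$

For convex $F_m$ and an exact downlink, this gives $O((\kappa(1+\omega_{\rm av})+\omega_{\mathcal C})\ln(1/\epsilon))$ rounds. Accelerated methods exist for independent compressors (Li et al., 2020) and for arbitrary sampling (Qian et al., 2021).

These guarantees leave a basic question open: **given one particular family of operators, what is the best rate that any algorithm can obtain with it?**

### 1.2 Lower bounds under limited communication

The closest lower bounds are those of He et al. (2023a,b). They choose an unfavorable compressor within a class, and restrict the algorithm to the span of what it receives. The compressor tends to erase the newest coordinate of a chain function. This says little about a prescribed operator, such as top-$k$, or about an arbitrary code.

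The bit lower bounds of Tsitsiklis and Luo (1987) and Alistarh and Korhonen (2020) allow arbitrary codes, but do not contain the factor $\sqrt\kappa$. For incremental methods with nonconvex components, the rate $M^{3/4}\sqrt\kappa$ is attained by Allen-Zhu (2018). Matching lower bounds are known under mean-squared smoothness and span assumptions (Zhou and Gu, 2019; Xie et al., 2019). Peng et al. (2026) treat individual smoothness for nonconvex and Polyak–Łojasiewicz averages.

Mean estimation has been studied under bit constraints (Suresh et al., 2017) and under general sampling laws (Chen et al., 2020). We know of no earlier reduction that turns an accelerated optimizer over a general channel into a mean estimator.

### 1.3 Contributions

In the model of Section 2.1, we prove reductions in both directions.

- Any family of mean estimators, biased or not, yields an accelerated method (Theorem 1).
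- In high dimension, with $o(d)$ queries and scalar measurements, any optimizer yields correspondingly fast mean estimators (Theorem 3).

The second direction is the main contribution. On a quadratic, even weak knowledge of a hidden direction lets an algorithm start exploring the next one. We show that, on a suitable random matrix, such weak correlations decay geometrically unless the channel is used long enough to estimate a mean.

The random instance follows Simchowitz et al. (2018). The decay is a form of strong data processing (see Polyanskiy and Wu, 2017), and the last step is boosting in the sense of Schapire (1990).

## 2. Proposed framework

### 2.1 Channels, queries and probes

**Channel.** Fix $M$. For each $d$, the uplink is a Markov kernel $\mathcal C_d$. In one *round*, node $m$ supplies an input $a_m$, and the server receives a fresh sample of $\mathcal C_d(\cdot\mid a_1,\dots,a_M)$. Everything the server knows is public, including all coins of the algorithm.

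The results of this section hold in each of two regimes.

- With *free encoders*, $a_m$ is any measurable function of the node's vectors and the public history.
- With *affine encoders*, $a_m$ is an affine function of the node's vectors, with public coefficients. This covers control variates and error feedback, and it prevents a node from packing a vector into one real number.

**Queries.** Between rounds, the server may query points $x$. Node $m$ then learns $\nabla F_m(x)$ privately. Nodes make no queries of their own.

**Probes.** A linear (respectively quadratic) probe reveals the value of one real polynomial of degree at most 1 (respectively 2) in the nodes' vectors, with public coefficients. Probes idealize the convention that a few scalars cost nothing compared with a vector.

The channel is **scalable** if, for all $d_0\le d$, one round of $\mathcal C_d$ with the allowed encoders can emulate one round of each of $\lfloor d/d_0\rfloor$ copies of $\mathcal C_{d_0}$. The copies may depend on one another within the round. Sampling, coordinatewise operators and bit budgets proportional to $d$ are scalable.

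**The two complexities.** In mean estimation, node $m$ holds $v_m$ with $\|v_m\|\le1$. The server must output $\hat v$ with $\mathbb E\|\hat v-\bar v\|^2\le\alpha^2$, where $\bar v:=\frac1M\sum_mv_m$. Let $t(\alpha)$ be the least number of rounds that suffices for all large $d$, with $o(d)$ probes. Define

$$G(\alpha_0):=\sup_{\alpha_0\le\alpha\le1}\sqrt\alpha\;t(\alpha).$$

Let $N(\kappa,\epsilon)$ be the least number of rounds that suffices to solve (1) to accuracy $\epsilon$ for all large $d$, with $o(d)$ queries and probes. The same encoders and probes are allowed in both definitions.

### 2.2 Proposed algorithm: NEPAL

The NEsted Proximal ALgorithm (NEPAL) applies the accelerated proximal point method (Lin et al., 2015) recursively, much as Spielman and Teng (2014) nest preconditioners. Strongly regularized subproblems are solved often, using crude estimates. Accurate estimates are needed rarely.

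Write $\mathrm{Est}_\alpha(v;r)$ for $r$ times the output of a mean estimator of accuracy $\alpha$ applied to $(v_m/r)_m$. It equals $0$ if $r=0$ or $\alpha\ge1$. Set

$$\alpha_*:=\frac1{1152\kappa},\qquad \Lambda:=\min\Big\{\kappa,\ 256+\frac{t(\alpha_*)^2}{G(\alpha_*)^2}\Big\},\qquad \theta:=e^{\sqrt{\ln\Lambda\ln\ln\Lambda}},$$

with $0/0:=0$. Let $\theta_0:=\kappa/\Lambda$, and $\theta_j:=\theta$ for $j\ge1$. Starting from $\lambda_0:=\mu$ and $\eta_0:=1/4$, define

$$\lambda_{j+1}:=\theta_j\lambda_j,\qquad \chi_j:=\sqrt{1+\theta_j},\qquad \eta_{j+1}:=\frac1{12\chi_j^2},$$

$$\alpha_j:=\frac{\eta_j\eta_{j+1}\lambda_{j+1}}{2L},\qquad I_j:=\Big\lceil4\chi_j\ln\frac{4\chi_j}{\eta_j}\Big\rceil.$$

Let $J$ be the first index with $\eta_J\lambda_J\ge L$.

> **Algorithm 1: NEPAL**
>
> 1. Set $x:=0$.
> 2. Repeat $\lceil\ln(1/\epsilon)\rceil$ times:
>    - $g:=\mathrm{Est}_{\epsilon/(8\kappa)}\big((\nabla F_m(x))_m;\,2L\big)$;
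>    - $x:=$ projection of $\mathrm{Solve}_0(x,R+\langle g,\cdot\rangle)$ onto the unit ball.
> 3. Return $x$.
>
> **Procedure $\mathrm{Solve}_j(y,\psi)$**
>
> 1. If $j=J$, return $\arg\min\psi$, which is one proximal step on $R$.
> 2. Set $x:=y$ and $z:=y$.
> 3. Repeat $I_j$ times:
>    - $w:=(\chi_jx+z)/(\chi_j+1)$;
>    - $g:=\mathrm{Est}_{\alpha_j}\big((\nabla F_m(w)-\nabla F_m(y))_m;\,L\|w-y\|\big)$;
>    - $x^+:=\mathrm{Solve}_{j+1}\big(w,\ \psi+\langle g,\cdot\rangle+\frac{\lambda_{j+1}}2\|\cdot-w\|^2\big)$;
>    - $z:=x+\chi_j(x^+-x)$, then $x:=x^+$.
> 4. Return $x$.

### 2.3 Complexity results

**Theorem 1 (From estimation to optimization).** *For every channel, NEPAL has accuracy $\epsilon$, and*

$$N(\kappa,\epsilon)\le\Big\lceil\ln\frac1\epsilon\Big\rceil\Big[t\Big(\frac{\epsilon}{8\kappa}\Big)+A\,G\Big(\frac1{1152\kappa}\Big)\sqrt\kappa\Big],\qquad A:=(\ln\kappa)^2e^{C\sqrt{\ln\Lambda\ln\ln\Lambda}}.$$

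*The bound also holds in any fixed dimension, with $t$ replaced by the nonincreasing cost of any family of estimators. NEPAL uses probes only if these estimators do.*

We have $A=\kappa^{o(1)}$ uniformly over all $M$ and all channels. For a fixed channel with $t(\alpha)$ polylogarithmic in $1/\alpha$, $A$ is polylogarithmic in $\kappa$.

The converse passes through Gaussian inputs. A **source** with covariance $\Sigma$ is a centered Gaussian family $(V_m)_m$ in $\mathbb R^d$ with $\mathbb E[V_mV_l^\top]=\Sigma_{ml}I/d$. Put

$$\nu(\Sigma):=\mathbb E\|\bar V\|^2=\frac1{M^2}\sum_{m,l}\Sigma_{ml},\qquad\delta:=2^{-13}.$$

Call $\Sigma$ **$(\tau,q)$-hard** if every protocol on this source with at most $\tau$ rounds and $q$ probes, whose output satisfies $\|u\|\le1$, has $\mathbb E\langle u,\bar V\rangle^2\le\delta\,\nu(\Sigma)$.

**Proposition 2 (A hard source gives a hard quadratic).** *There is $\eta=\eta(M,\kappa,\epsilon)>0$ such that the following holds for every channel and either type of probe. Consider an algorithm of accuracy $\epsilon$ with $N$ rounds, $Q$ queries and $Q$ probes, where $Q+2\le\eta d$. Let $\Sigma$ be $(\tau,2Q+2)$-hard, with $\Sigma_{mm}\le1$ and $\nu:=\nu(\Sigma)\ge(64/\kappa)^2$. Then*

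$$N\ge\frac1{80}(\tau+1)\,\nu^{1/4}\sqrt\kappa\,\ln\frac1\epsilon.$$

*Only quadratic instances with $R=0$ are used. If $\Sigma=\mathbf 1_S\mathbf 1_S^\top$ for a set $S$ of nodes, all the $F_m$ can be taken convex.*

**Theorem 3 (From optimization to estimation).** *Suppose that either (a) probes are linear and the channel is scalable, or (b) probes are quadratic and the channel is arbitrary. Then*

$$N(\kappa,\epsilon)\ge c\Big[t\Big(\frac{256\,\epsilon}\kappa\Big)+G\Big(\frac{256}\kappa\Big)\sqrt\kappa\,\ln\frac1\epsilon\Big].$$

Thus $G$ is the factor by which the channel slows down accelerated gradient descent. Apart from constants, including those in the accuracies, Theorems 1 and 3 differ by $A$ in the main term and by $\ln(1/\epsilon)$ in the additive term.

All proofs are in the appendices. In the next three sections, the upper bounds use no probes, and the lower bounds allow $o(d)$ linear probes. Both therefore apply to ordinary algorithms with $o(d)$ queries in high dimension. We write $G:=\sup_{\alpha_0>0}G(\alpha_0)$.

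## 3. Particular case: unbiased operators and sampling

**Proposition 4.** *Unbiased operators satisfying (2) in every dimension have*

$$G\le2+4\,\omega_{\rm av}^{1/4}(1+\omega_{\mathcal C})^{3/4},\qquad t(\alpha)\le C(1+\omega_{\mathcal C})\ln(2/\alpha).$$

*If $B$ uniformly sampled nodes report in each round, then $G\le2+4M^{3/4}/B$. For $\kappa\ge64\sqrt M$, even with messages of unlimited size,*

$$N(\kappa,\epsilon)\ge c\,(1+M^{3/4}/B)\sqrt\kappa\,\ln(1/\epsilon).$$

So the operators of MURANA admit an accelerated method without individual convexity, and its main term is optimal for sampling up to the factor $A$.

## 4. Particular case: quantization and sparsification

**Proposition 5.** *Let $0<\beta\le1$. Suppose that, in each round, each node sends at most $\beta d$ bits followed by at most $\beta d$ real numbers. The bits are arbitrary functions of its data and the public history. Given the bits, the numbers are affine functions of its vectors with public coefficients. For $\kappa\ge64\sqrt M$,*

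$$N(\kappa,\epsilon)\ge c\Big(1+\frac1{\beta M^{1/4}}\Big)\sqrt\kappa\,\ln\frac1\epsilon.$$

*For convex $F_m$ and $\kappa\ge64M$, the same holds with $M^{1/2}$ in place of $M^{1/4}$. Conversely, $\lfloor\beta d\rfloor$ freely encoded bits per node and per round give $G\le C(1+1/(\beta M^{1/4}))$.*

On such bit-limited links, the total uplink budget must be $\Omega(dM^{3/4}\sqrt\kappa\ln(1/\epsilon))$ bits, whatever the code.

The proposition also covers top-$k$ with affine encoders and a fixed small ratio $k/d$, with $\beta=O(\frac kd\ln\frac{ed}k)$. In the worst case, top-$k$ therefore improves on the main term achieved with rand-$k$ by at most a factor $O(A\ln(ed/k))$, whatever momentum or error feedback is used.

## 5. Particular case: over-the-air aggregation

Here the encoders are free, subject to $\|a_m\|^2\le Pd$ with $0<P\le1$. The server receives $\sum_ma_m+Z$, where $Z\sim\mathcal N(0,I_d)$.

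**Proposition 6.** *For this channel, $G\le C\big(1+\ln^2(2M)/(P\sqrt M)\big)$. For $\kappa\ge64M$, even with convex $F_m$,*

$$N(\kappa,\epsilon)\ge c\Big(1+\frac1{P\sqrt M}\Big)\sqrt\kappa\,\ln\frac1\epsilon.$$

In this regime, individual convexity brings no polynomial gain in the main term.

## 6. Conclusion

In high dimension, with server-chosen queries and a few scalar measurements, mean estimation determines the optimal accelerated rate for (1) over a given uplink, up to the gaps stated after Theorem 3. Four questions remain.

1. What replaces $G$ on a general channel when every $F_m$ is convex? Our lower bound covers that class only for sources of the form $\mathbf 1_S\mathbf 1_S^\top$.
2. Can $A$ be made polylogarithmic uniformly over all channels?
3. For which channels does Theorem 3 hold without probes?
4. How does the answer change with local training or a compressed downlink?

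## Appendix A. Proof of Theorem 1

Write $\|\xi\|_{L^2}:=(\mathbb E\|\xi\|^2)^{1/2}$. For a call $\mathrm{Solve}_j(y,\psi)$, let

$$\Phi:=F-\langle\nabla F(y),\cdot\rangle+\psi.$$

This function is $\lambda_j$-strongly convex, and so is $\psi$ when $j\ge1$. Let $x_\Phi$ be its minimizer and $r:=\|y-x_\Phi\|$. We prove by downward induction that, conditionally on its arguments, the call returns a point within $\eta_jr$ of $x_\Phi$ in $L^2$.

**Base case.** Tilting a $\lambda$-strongly convex function by $\langle a,\cdot\rangle$ moves its minimizer by at most $\|a\|/\lambda$. For $j=J$, the error is therefore at most

$$\|\nabla F(x_\Phi)-\nabla F(y)\|/\lambda_J\le Lr/\lambda_J\le\eta_Jr.$$

**Induction step.** Put $\lambda:=\lambda_{j+1}$ and $\chi:=\chi_j$. The Moreau envelope

$$f(w):=\min_x\ \Phi(x)+\tfrac\lambda2\|x-w\|^2$$

is $\lambda$-smooth and $\lambda/\chi^2$-strongly convex, with minimizer $x_\Phi$. The inner minimum is attained at $p(w)=w-\nabla f(w)/\lambda$. Define

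$$S^2:=\frac{2\chi^2}\lambda\big(f(x)-f(x_\Phi)\big)+\|z-x_\Phi\|^2.$$

The points $x,z,w$ all lie within $S$ of $x_\Phi$, and initially $S\le2\chi r$.

If $x^+=p(w)$, the loop is Nesterov's method for $f$, and each step multiplies $S^2$ by at most $1-1/\chi$ (d'Aspremont et al., 2021, Chapter 4). The function $\sqrt{2(f-f(x_\Phi))/\lambda}$ is 1-Lipschitz. Hence, with $e:=x^+-p(w)$,

$$S^+\le\Big(1-\frac1{2\chi}\Big)S+\sqrt2\,\chi\|e\|.$$

The objective of the recursive call is $\Phi+\frac\lambda2\|\cdot-w\|^2$, tilted by the error of $g$. Conditionally on the past, its minimizer $p'$ satisfies

$$\|p'-p(w)\|_{L^2}\le\alpha_jL(S+r)/\lambda.$$

Since $\|w-p(w)\|\le S$, the induction hypothesis gives

$$\|e\|_{L^2}\le\eta_{j+1}S+2\|p'-p(w)\|_{L^2}\le2\eta_{j+1}S+\eta_j\eta_{j+1}r.$$

Taking total expectations and using Minkowski's inequality,

$$\|S^+\|_{L^2}\le\Big(1-\frac1{4\chi}\Big)\|S\|_{L^2}+\frac{\eta_jr}{8\chi}.$$

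After $I_j$ steps, $\|S\|_{L^2}\le\eta_jr$. This completes the induction.

**Outer loop.** On the unit ball, $\|\nabla F_m\|\le2L$. The error of $g$ moves the minimizer by at most $\epsilon/4$ in $L^2$. Each pass therefore turns an $L^2$ error $r$ into at most $r/4+5\epsilon/16$. The final error is at most $4^{-\ln(1/\epsilon)}+5\epsilon/12\le\epsilon$.

**Number of rounds.** Let $G_*:=G(\alpha_*)$. Since $\eta_{j+1}\ge1/(24\theta_j)$, we have $\alpha_0\ge\alpha_*$, and $\alpha_j\ge\lambda_{j-1}/(1152L)\ge\alpha_*$ for $j\ge1$. Also $I_j\le C\sqrt{\theta_j}\ln\kappa$ for $j\le1$, and $I_j\le C\sqrt\theta\ln\theta$ for $j\ge2$.

One call to $\mathrm{Solve}_0$ makes $I_0\cdots I_j$ estimates at level $j$. The choice of $\Lambda$ ensures $\sqrt{\theta_0}\,t(\alpha_*)\le34G_*\sqrt\kappa$. So levels 0 and 1 cost at most $C\sqrt\theta(\ln\kappa)^2G_*\sqrt\kappa$ rounds. Level $j\ge2$ costs at most

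$$(\ln\kappa)^2(C\ln\theta)^j\sqrt{\frac{\lambda_{j+1}}\mu}\;G_*\sqrt{\frac{1152L}{\lambda_{j-1}}}\le34\,\theta(\ln\kappa)^2(C\ln\theta)^jG_*\sqrt\kappa.$$

Finally, $J\le\log_\theta(24\Lambda)+3$. Summing over $j<J$ gives at most $AG_*\sqrt\kappa$. $\square$

## Appendix B. Proof of Proposition 2

Set

$$\varrho:=1-\frac4{\nu^{1/4}\sqrt\kappa}\ge\frac12,\qquad z:=\varrho+\frac1\varrho,\qquad n:=\Big\lfloor\frac N{\tau+1}\Big\rfloor,\qquad T:=5n+5.$$

It suffices to prove $\varrho^T\le5\epsilon$. Indeed, this gives $\varrho^{5n}\le160\epsilon\le\sqrt\epsilon$, and $\ln(1/\varrho)\le2(1-\varrho)$ then yields $n\ge\nu^{1/4}\sqrt\kappa\ln(1/\epsilon)/80$.

Suppose instead that $\varrho^T>5\epsilon$. Then $T$ is bounded in terms of $\kappa$ and $\epsilon$. Put $p:=Q+2$. Below, $o(1)$ denotes a quantity whose norm tends to zero in probability as $p/d\to0$, uniformly over the channel, the algorithm and $\Sigma$.

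A standard GOE matrix is symmetric, with independent centered Gaussian entries of variance $1/d$ above the diagonal and $2/d$ on it. We use two classical facts (Anderson et al., 2010; Vershynin, 2018).

- **(F1)** A $d\times p$ matrix $\Gamma$ with independent $\mathcal N(0,1/d)$ entries satisfies $\Gamma^\top\Gamma=I+o(1)$. A triangular $p\times p$ matrix with such entries is $o(1)$.
- **(F2)** A standard GOE matrix $W$ has norm $2+o(1)$. The compressions of $(z-W)^{-1}$ and $(z-W)^{-2}$ to an independent subspace of dimension at most $p$ are $\varrho I+o(1)$ and $\frac{\varrho^2}{1-\varrho^2}I+o(1)$.

The second fact follows from the semicircle law, orthogonal invariance and concentration on the sphere.

### Step 1: The instance

Let $(W_m)_m$ be linear combinations of independent standard GOE matrices, with covariance $\Sigma$ across nodes. Then $\bar W=\sqrt\nu\,W$ with $W$ standard. Fix a unit vector $x_1$, put $h:=\sqrt{1-\varrho^2}/(2\varrho)\le1$, and define

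$$F_m(x):=\frac L{16}\big\langle x,(z\sqrt\nu\,I-W_m)x\big\rangle-\frac{L\sqrt\nu\,h}8\langle x_1,x\rangle.$$

With probability tending to one, $\|W_m\|\le3$ for all $m$, and $\|W\|\le(z+2)/2$. Each $F_m$ is then $L$-smooth, and

$$\nabla^2F\succeq\frac{L\sqrt\nu}{16}(z-2)I\succeq\frac{L\sqrt\nu}{16}(1-\varrho)^2I=\mu I.$$

The solution is $x^\star=h(z-W)^{-1}x_1$, and $\|x^\star\|^2=\frac14+o(1)$ by (F2). So the instance is valid with probability tending to one.

If $\Sigma=\mathbf 1_S\mathbf 1_S^\top$, replace $z\sqrt\nu\,I$ by $z\mathbf 1_S(m)I$ in $F_m$. This leaves $F$ unchanged and alters each gradient by a public vector. On the same event, every $F_m$ is convex and $L$-smooth.

### Step 2: Each query releases a fresh source

The gradients are affine, with a known constant term, so we may orthonormalize the queries. We prepend $x_1$, append the output, and pad if needed. This gives orthonormal queries $x_1,\dots,x_p$ whose span contains the output. Let $k_j$ be the number of rounds completed before query $j$, so $k_1=0$.

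Let $\Pi_j$ project onto the orthogonal complement of $x_1,\dots,x_j$. By orthogonal invariance and induction, given the first $j-1$ answers, the compressions $\Pi_{j-1}W_m\Pi_{j-1}$ still form a GOE family with covariance $\Sigma$. The answers can therefore be generated as

$$W_mx_j=\sum_{i<j}\langle x_j,g_m^i\rangle x_i+\sqrt2\,\langle x_j,g_m^j\rangle x_j+\Pi_jg_m^j.\tag{3}$$

Here $g^j=(g^j_m)_m$ is a source with covariance $\Sigma$. It is independent of $\mathcal F_j$, the entire history, public and private, up to the choice of $x_j$.

Define the strictly lower triangular $p\times p$ matrix $H$ by

$$H_{ij}:=\langle x_i,\bar g^j\rangle/\sqrt\nu\qquad(i>j).$$

### Step 3: The error in terms of $H$

Let $X$ have columns $x_j$, and let $\Gamma$ have columns $\bar g^j/\sqrt\nu$. The entries of $X^\top\Gamma$ on and above the diagonal are independent $\mathcal N(0,1/d)$. By (F1),

$$X^\top\Gamma=H+o(1),\qquad\Gamma^\top\Gamma=I+o(1),\qquad\|H\|\le1+o(1).$$

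Complete $X$ to an orthogonal matrix $(X,X_\perp)$. Averaging (3) over $m$ gives $X^\top WX=H+H^\top+o(1)$. It also gives $E:=X_\perp^\top WX=X_\perp^\top\Gamma$, so that $E^\top E=I-H^\top H+o(1)$.

The remaining block $X_\perp^\top WX_\perp$ is an independent GOE matrix. The Schur complement formula and (F2) give

$$\begin{aligned}X^\top(z-W)^{-1}X&=\big[z-H-H^\top-\varrho(I-H^\top H)+o(1)\big]^{-1}\\&=\varrho\,(I-\varrho H)^{-1}(I-\varrho H^\top)^{-1}+o(1).\end{aligned}$$

Since $H^\top e_1=0$, putting $y:=\sum_{r\ge0}\varrho^rH^re_1$ we obtain

$$\|\hat x-x^\star\|^2\ge\|x^\star\|^2-\|X^\top x^\star\|^2=\tfrac14\big(1-(1-\varrho^2)\|y\|^2\big)+o(1).\tag{4}$$

### Step 4: Embedding one mean estimation problem

Query $j$ belongs to *window* $n_j:=\lfloor k_j/(\tau+1)\rfloor\le n$. At most $\tau$ rounds separate two queries of the same window. Call a bounded random vector $a\in\mathbb R^p$ *predictable* if $a_j$ is a function of $k_1,\dots,k_j$ and the first $j$ rows of $H$.

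**Lemma 7.** *Let $a$ be predictable and supported in one fixed window, with $\|a\|\le1$. Then*

$$\mathbb E\sum_{i\text{ in that window}}(Ha)_i^2\le\delta\;\mathbb P(a\ne0).$$

*Proof.* Let $j_0$ be the first index with $a_{j_0}\ne0$. Condition on its existence and on $\mathcal F_{j_0}$. We build a protocol that has this history hard-wired and receives a source $V$ with covariance $\Sigma$. It continues the optimization algorithm to the end of the window, manufacturing the sources $g^j$ from $V$.

Start with $Z^{j_0}:=V$ and $s_{j_0}:=1$. At query $j$, put $s_{j+1}:=(s_j^2-a_j^2)^{1/2}$, and choose an angle $\phi$ with $(a_j,s_{j+1})=s_j(\cos\phi,\sin\phi)$. Draw an independent public source $\xi^j$ with covariance $\Sigma$, and set

$$g^j:=\cos\phi\,Z^j+\sin\phi\,\xi^j,\qquad Z^{j+1}:=\sin\phi\,Z^j-\cos\phi\,\xi^j.$$

Node $m$ computes its answer by (3). The simulated algorithm is not shown the $\xi^j$.

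By induction and Gaussian rotation invariance, $g^j$ and $Z^{j+1}$ are independent fresh sources given the simulated history $\mathcal F_j$. The simulation thus has exactly the correct law. Moreover,

$$V=\sum_{j<i}a_jg^j+s_iZ^i.\tag{5}$$

Each $g_m^j$ is a public multiple of $V_m$ plus a public vector. Hence affine encoders remain affine, and each probe of the algorithm becomes one probe of the same type on $V$. One further probe $\langle x_i,\bar V\rangle$ per query reveals row $i$ of $H$, and hence $a_i$. In total, the protocol uses at most $\tau$ rounds and $2Q+2$ probes.

It outputs the unit vector along $\sum_i\langle x_i,\bar V\rangle x_i$, where $i\ge j_0$ ranges over the window, or zero if this sum vanishes. Hardness gives $\mathbb E\sum_i\langle x_i,\bar V\rangle^2\le\delta\nu$. By (5),

$$\langle x_i,\bar V\rangle=\sqrt\nu\,(Ha)_i+s_i\langle x_i,\bar Z^i\rangle.$$

The last term is centered given $\mathcal F_i$, while $(Ha)_i$ and membership of $i$ in the window are $\mathcal F_i$-measurable. Thus $\mathbb E\sum_i(Ha)_i^2\le\delta$. Averaging over the conditioning proves the lemma. $\square$

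### Step 5: Geometric decay

Let $\tilde H$ be $H$ with row $i$ set to zero whenever the first $i$ rows of $H$ have operator norm above 2. Then $\|\tilde H\|\le2$ always, and $\tilde H=H$ with probability tending to one. Also, $\tilde H$ maps predictable vectors to predictable vectors. Define

$$\|b\|_*^2:=\mathbb E\sum_j257^{-n_j}b_j^2.$$

**Lemma 8.** *Every predictable $b$ satisfies $\|\tilde Hb\|_*\le\frac14\|b\|_*$.*

*Proof.* Write $\tilde H=D+O$, where $D$ keeps the entries whose two indices lie in the same window. Let $b_{[w]}$ be the restriction of $b$ to window $w$. Since $\|(Ob)_{[w]}\|^2\le4\sum_{w'<w}\|b_{[w']}\|^2$,

$$\|Ob\|_*^2\le\tfrac4{256}\|b\|_*^2.$$

It remains to show that $\|Db_{[w]}\|_{L^2}\le\frac18\|b_{[w]}\|_{L^2}$ for each $w$.

Assign an index $j$ of window $w$ with $b_j\ne0$ to the layer $l\in\mathbb Z$ for which

$$4^{l-1}<\sum_{i\le j,\ n_i=w}b_i^2\le4^l.$$

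The restriction $b^{(l)}$ to layer $l$ is predictable and has norm at most $2^l$. Lemma 7 gives

$$\mathbb E\|Db^{(l)}\|^2\le\delta\,4^l\,\mathbb P(b^{(l)}\ne0).$$

The highest nonempty layer $l^*$ satisfies $2^{l^*}<2\|b_{[w]}\|$. Summing over $l$,

$$\mathbb E\sum_l\|Db^{(l)}\|^2\le\tfrac{16}3\,\delta\,\mathbb E\|b_{[w]}\|^2.$$

The layers $l\le l^*-6$ together have norm at most $\|b_{[w]}\|/32$. We bound their contribution using $\|D\|\le2$, and apply Cauchy–Schwarz to the other six layers:

$$\|Db_{[w]}\|_{L^2}\le\Big(\frac1{16}+\sqrt{32\delta}\Big)\|b_{[w]}\|_{L^2}=\frac18\|b_{[w]}\|_{L^2}.\qquad\square$$

### Step 6: Conclusion

Iterating Lemma 8 gives $\|\tilde H^re_1\|_{L^2}\le17^n4^{-r}$. Since $\varrho/4\le\varrho^2/2$,

$$\Big\|\sum_{r\ge T}\varrho^r\tilde H^re_1\Big\|_{L^2}\le\tfrac43\,17^n\,2^{-T}\varrho^{2T}\le\frac{\varrho^{2T}}{24}.$$

This tail therefore has norm at most $\varrho^{2T}/4$ with probability at least $35/36$.

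The partial sums $y_r:=\sum_{i<r}\varrho^iH^ie_1$ satisfy $y_{r+1}=e_1+\varrho Hy_r$. The two terms are orthogonal, because the first row of $H$ is zero. Hence

$$(1-\varrho^2)\|y_T\|^2\le1-\varrho^{2T}+o(1).$$

When the tail bound holds and $H=\tilde H$, it follows that

$$\sqrt{1-\varrho^2}\,\|y\|\le1-\varrho^{2T}/4+o(1).$$

Now take $p/d$ small enough. By (4), with probability at least $0.9$, the instance is valid and $\|\hat x-x^\star\|^2\ge\varrho^{2T}/20$. The accuracy guarantee then gives $\epsilon^2\ge0.045\,\varrho^{2T}$, contradicting $\varrho^T>5\epsilon$. $\square$

## Appendix C. Proof of Theorem 3

Assume that $N:=N(\kappa,\epsilon)$ is finite.

**Lemma 9.** *Let $128/\kappa\le\sigma\le1$. For all large $d$, there is a protocol with $o(d)$ probes and*

$$\tau:=\Big\lfloor\frac{100N}{\sqrt{\kappa\sigma}\,\ln(1/\epsilon)}\Big\rfloor$$

*rounds that outputs an orthogonal projector $\Pi$ of rank $o(d)$ with the following property. If $\|v_m\|\le1$ for all $m$ and $\|\bar v\|\ge\sigma$, then $\mathbb E\|\Pi\bar v\|^2\ge\frac\delta{50}\|\bar v\|^2$.*

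*Proof.* Put $\gamma:=\delta/100$. Take $d_0:=\lfloor d^{1/4}\rfloor$ in case (a) and $d_0:=d$ in case (b), and let $K:=\lfloor d/d_0\rfloor$.

**A finite family of protocols.** Let $\mathcal S$ be the compact convex set of positive semidefinite $M\times M$ matrices with diagonal at most 1 and $\nu\ge\sigma^2$. Fix a finite $\gamma\sigma^2/2$-net of $\mathcal S$ in operator norm. For each $\Sigma_0$ in the net, put

$$\Sigma_0^+:=(1-\gamma)\Sigma_0+\gamma\sigma^2I.$$

Apply Proposition 2 to the $N$-round algorithm in dimension $d_0$. If $\Sigma_0^+$ were $(\tau,2Q+2)$-hard, we would get

$$N\ge\tfrac1{80}(\tau+1)(1-\gamma)^{1/4}\sqrt{\kappa\sigma}\ln(1/\epsilon)>N.$$

So some protocol for $\mathcal C_{d_0}$, with $\tau$ rounds and $o(d_0)$ probes, achieves $\mathbb E\langle u,\bar V\rangle^2>\delta\nu(\Sigma_0^+)$. Fix one for each point of the net.

**Turning the inputs into sources.** Let $\Sigma\in\mathcal S$ be the Gram matrix of the inputs, so that $\nu:=\nu(\Sigma)=\|\bar v\|^2$. In case (b), obtain $\Sigma$ exactly with $M^2$ probes. In case (a), estimate it by probing all nodes along $\lceil\sqrt d\rceil$ common standard Gaussian directions. Projecting the result onto $\mathcal S$ gives $\tilde\Sigma$, with $\mathbb E\|\tilde\Sigma-\Sigma\|=O(d^{-1/4})$ in case (a).

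Let $\Sigma_0$ be a nearest net point to $\tilde\Sigma$. The matrix $\Xi:=\Sigma_0^+-(1-\gamma)\tilde\Sigma$ satisfies $0\preceq\Xi\preceq2\gamma\sigma^2I$.

For $k\le K$, draw a public $d_0\times d$ matrix $\Gamma_k$ with independent $\mathcal N(0,1/d_0)$ entries, and a public source $\xi^k$ in $\mathbb R^{d_0}$ with covariance $\Xi$. Node $m$ forms

$$V_m^k:=\sqrt{1-\gamma}\,\Gamma_kv_m+\xi_m^k.$$

Run the protocol of $\Sigma_0$ on all the $V^k$ in parallel, obtaining outputs $u_k$.

Given $\tilde\Sigma$, each $V^k$ is a source with covariance $\Sigma_0^++(1-\gamma)(\Sigma-\tilde\Sigma)$. In case (b), this is exactly $\Sigma_0^+$. In case (a), since $\Sigma_0^+\succeq\gamma\sigma^2I$, its expected total variation distance from the intended law is $O(\sqrt{d_0}\,d^{-1/4})=o(1)$. The fourth moments of $\|\bar V^k\|$ are bounded, so in both cases

$$\mathbb E\langle u_k,\bar V^k\rangle^2\ge\delta(1-\gamma)\nu-o(1).$$

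We also have $\langle u_k,\bar V^k\rangle^2\le2\langle u_k,\Gamma_k\bar v\rangle^2+2\|\bar\xi^k\|^2$ and $\mathbb E\|\bar\xi^k\|^2\le2\gamma\nu$. For large $d$, these give

$$\mathbb E\langle u_k,\Gamma_k\bar v\rangle^2\ge0.4\,\delta\nu.$$

**The projector.** Let $\Pi$ project onto the span of the vectors $\Gamma_k^\top u_k$, and stack the $\Gamma_k$ into one matrix $\Gamma$. Then

$$\sum_k\langle u_k,\Gamma_k\bar v\rangle^2=\sum_k\langle u_k,\Gamma_k\Pi\bar v\rangle^2\le\|\Gamma\|^2\|\Pi\bar v\|^2.$$

Except with probability $e^{-d/2}$, we have $\|\Gamma\|^2\le9d/d_0\le18K$. The exceptional event contributes $o(K\nu)$ to the expectation of the left side. Since $0.4/18>1/50$, the lemma follows. $\square$

**Boosting.** A *step at scale $\sigma$* consists of three operations. We run Lemma 9; the server obtains $\Pi\bar v$ by probes and adds it to its estimate; and each node replaces $v_m$ by $v_m-\Pi v_m$.

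No norm increases during a step. The squared estimation error equals the current value of $\nu=\|\bar v\|^2$. Each step multiplies $\mathbb E[\nu\,\mathbf 1_{\nu\ge\sigma^2}]$ by at most $1-\delta/50$.

Let $256/\kappa\le\alpha\le1$ and $\sigma_i:=2^i\alpha/2$. Visit the scales $\sigma_i\le1$ in decreasing order. At each one, make $b$ steps, where $b$ is an absolute constant with $(1-\delta/50)^b\le1/8$. By induction, after scale $\sigma_i$,

$$\mathbb E\nu\le\sigma_i^2+\tfrac18\cdot2\sigma_{i+1}^2=2\sigma_i^2.$$

The final accuracy is at most $\alpha$. The costs form a geometric series, so

$$t(\alpha)\le\frac{CN}{\sqrt{\kappa\alpha}\,\ln(1/\epsilon)}.$$

This proves $N\ge c\,G(256/\kappa)\sqrt\kappa\ln(1/\epsilon)$.

**The additive term.** Run the same procedure down to $\sigma_0=128/\kappa$. Then make $O(\ln(1/\epsilon))$ more steps at this scale, so that

$$\mathbb E[\nu\,\mathbf 1_{\nu\ge\sigma_0^2}]\le\epsilon^2\sigma_0^2/4.$$

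The total cost so far is $O(N)$ rounds. Now run the optimizer on

$$F_m(x)=\frac\mu2\|x\|^2-\frac\mu{\sigma_0}\langle v_m,x\rangle,\qquad R=0,$$

whose solution is $\bar v/\sigma_0$. Project its output onto the unit ball, multiply by $\sigma_0$, and add the result to the estimate.

If $\nu<\sigma_0^2$, the instance is valid and the mean squared error is at most $\epsilon^2\sigma_0^2$. Otherwise, the squared error is at most $4\nu$. The total is at most $2\epsilon^2\sigma_0^2$, so $t(256\epsilon/\kappa)\le CN$. $\square$

## Appendix D. Proofs of Propositions 4–6

### Lower bounds

**Lemma 10.** *Let $V\sim\mathcal N(0,I/d)$. Suppose that a transcript $\mathcal T$ contains at most $q$ adaptive linear measurements of $V$, together with messages whose conditional mutual informations with $V$ sum to at most $\mathcal I$ nats. For every $u=u(\mathcal T)$ in the unit ball,*

$$\mathbb E\langle u,V\rangle^2\le\frac{2(q+1)+4\mathcal I}d.$$

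*The same bound holds for $\mathbb E\|\mathbb E[V\mid\mathcal T]\|^2$.*

*Proof.* Make $u$ a last measurement, and orthonormalize the measured directions. Let $\Delta$ be the expected Kullback–Leibler divergence of the posterior of the unmeasured component of $V$ from the centered Gaussian law with covariance $I/d$ on that subspace. Initially $\Delta=0$.

A message increases $\Delta$ by its conditional mutual information. By the chain rule, a measurement along $y$ decreases $\Delta$ by the expected divergence $\Delta_y$ of the posterior of $\langle y,V\rangle$ from $\mathcal N(0,1/d)$. Since $\Delta\ge0$, we get $\sum_y\Delta_y\le\mathcal I$.

The Donsker–Varadhan inequality gives $d\,\mathbb E\langle y,V\rangle^2\le4\Delta_y+2\ln2$. Summing over the directions proves the first claim. For the second, take $u$ along $\mathbb E[V\mid\mathcal T]$ and apply Jensen's inequality. $\square$

We apply Proposition 2 to three sources.

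**Common source: $\Sigma=\mathbf 1\mathbf 1^\top$, $\nu=1$.** Lemma 10 with $\mathcal I=0$ gives hardness for $\tau=0$. This yields the term $\sqrt\kappa\ln(1/\epsilon)$ in all three propositions, with convex $F_m$.

**Independent source: $\Sigma=I$, $\nu=1/M$.** Reveal the contribution of each node to each probe, and finally measure all nodes along $u$. In Propositions 4 and 5, each item of the transcript then involves only one node. The $V_m$ remain independent given $\mathcal T$, so for $m\ne l$,

$$\mathbb E\big\langle\mathbb E[V_m\mid\mathcal T],\mathbb E[V_l\mid\mathcal T]\big\rangle=\mathbb E\langle V_m,V_l\rangle=0.$$

Consequently,

$$\mathbb E\langle u,\bar V\rangle^2\le\mathbb E\|\mathbb E[\bar V\mid\mathcal T]\|^2=\frac1{M^2}\sum_m\mathbb E\|\mathbb E[V_m\mid\mathcal T]\|^2.$$

For sampling, condition on the sampled sets. A sampled node contributes at most 1 to the sum, and any other node contributes $o(1)$ by Lemma 10. The right side is at most $\nu(B\tau/M+o(1))$, giving hardness for $\tau=\lfloor\delta M/(2B)\rfloor$.

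In Proposition 5, Lemma 10 bounds the right side by $\nu(5\beta\tau+o(1))$, giving hardness for $\tau=\lfloor\delta/(6\beta)\rfloor$.

**Single-node source: $\Sigma=e_1e_1^\top$, $\nu=1/M^2$.** In Proposition 5, the same $\tau$ works and gives the bound for convex $F_m$. In Proposition 6, the inputs of the other nodes are public, so a round carries at most $\frac d2\ln(1+P)\le Pd/2$ nats about $V_1$. Lemma 10 gives hardness for $\tau=\lfloor\delta/(4P)\rfloor$.

### Upper bounds

**Proposition 4.** Starting from $h_m=0$, perform $s$ of the control variate updates of Condat and Richtárik (2022):

$$h_m\leftarrow h_m+\frac{\mathcal C_m(v_m-h_m)}{1+\omega_{\mathcal C}}.$$

Then $\mathbb E\|v_m-h_m\|^2\le e^{-s/(1+\omega_{\mathcal C})}$. Average $h_m+\mathcal C_m(v_m-h_m)$ over the nodes and over $s$ further rounds. The mean squared error is at most

$$\frac{\omega_{\rm av}}s\,e^{-s/(1+\omega_{\mathcal C})}\le\frac{6\,\omega_{\rm av}(1+\omega_{\mathcal C})^3}{s^4}.$$

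The left expression gives the bound on $t$, and the right one gives the bound on $G$. For sampling, $1+\omega_{\mathcal C}=M/B$ and $\omega_{\rm av}\le1/B$.

**Proposition 5.** For a public $\zeta\sim\mathcal N(0,I)$, a node sends the sign of $\langle\zeta,v_m\rangle$, flipped with probability $(1-\|v_m\|)/2$. This sign times $\sqrt{\pi/2}\,\zeta$ is unbiased for $v_m$, with second moment $\pi d/2$. Independent repetitions give

$$t(\alpha)\le1+\frac C{\beta M\alpha^2}.$$

If $\rho:=\alpha\sqrt M<1$, each node first sends a point of a $\rho$-net of the unit ball, using $\lceil d\log_2(3/\rho)\rceil$ bits. Applying the sign scheme to the rescaled remainder gives $t(\alpha)\le C\ln(3/\rho)/\beta$. The two estimates yield the bound on $G$.

**Proposition 6.** Repeating $a_m=\sqrt{Pd}\,v_m$ gives $t(\alpha)\le\lceil1/(PM^2\alpha^2)\rceil$. We use this for $\alpha\ge1/M$.

For smaller $\alpha$, apply a public uniformly random rotation. Each coordinate of $\sqrt d\,v_m$ then has fourth moment at most 3. Clip it to $[-C/\alpha,C/\alpha]$ and round it to a grid of mesh $\alpha/4$. This causes an error of at most $\alpha/2$ in $L^2$, and leaves $O(\ln(2/\alpha))$ binary digits per coordinate.

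Send each vector of digits with amplitude $\sqrt P$, repeated $C'\ln(2/\alpha)/P$ times. The server averages, rescales and rounds to recover the integer sums of the digits. By the Gaussian tail bound, a large enough constant $C'$ makes the resulting error at most $\alpha/2$. Thus $t(\alpha)\le C\ln^2(2/\alpha)/P$, and the bound on $G$ follows. $\square$
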